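# ON THE COST OF UNEQUAL MULTIPLIERS IN THE MULTIPLIER-PENALTY APPROACH FOR GAMES WITH SHARED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the multiplier-penalty method for quasi-variational inequalities is applied to a game with shared inequality constraints, each player carries a separate multiplier estimate. We determine what it costs if these estimates differ. We assume compact convex strategy sets, Slater's condition, convex shared constraints that are separable across the players (linear ones, for instance), and a fixed penalty parameter. With equal estimates, the worst-case number of outer iterations needed to reach an $\varepsilon$-KKT point is of order $\varepsilon^{-2}$. For unequal estimates we show: a) The order is exactly $\varepsilon^{-3}$ for monotone games; b) It is exactly $\varepsilon^{-5/2}$ for strongly monotone games, if no bound on their Lipschitz constant is imposed; c) Both orders are attained with linear constraints, at most seven variables, and uniquely solvable subproblems. Without separability, the method may cycle.

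**Key Words:** Quasi-variational inequalities; Generalized Nash equilibrium problems; Multiplier-penalty method; Nonvariational equilibria; Iteration complexity; Lower bounds.

## 1 Introduction

Let $X_\nu\subseteq\mathbb R^{n_\nu}$ $(\nu=1,\dots,N)$ be convex sets, put $X:=X_1\times\dots\times X_N\subseteq\mathbb R^n$, and let $g:\mathbb R^n\to\mathbb R^m$ have convex components. In the jointly convex *generalized Nash equilibrium problem* (GNEP), player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu,\ \ g(x^\nu,x^{-\nu})\le0. \tag{1}$$

The game is called (strongly) monotone if $F(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$ has this property.

Written as a quasi-variational inequality (QVI), problem (1) contains $N$ copies of $g$. The multiplier-penalty method of Pang and Fukushima [11] and Kanzow [7] therefore works with $N$ multiplier estimates for the same constraints, and it solves one variational inequality (VI) per iteration. Kanzow [7, Thm. 4.5] proves that these VIs are monotone if $F$ is monotone and all estimates are equal. His Example 4.7 shows that monotonicity is lost otherwise, even for one linear constraint.

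Unequal estimates arise from warm starts. They are also necessary if one wants an equilibrium other than a variational one, that is, one without a common multiplier. This suggests the following question: *how many more iterations does the method need when the players disagree?*

For equal estimates, the method is a dual proximal point method, as Rockafellar [12] showed for convex programs. Its residual falls below $\varepsilon$ within $O(\varepsilon^{-2})$ steps by Brézis and Lions [2], and this order is sharp for the proximal point method by Gu and Yang [5]. Jordan, Lin, and Zampetakis [6] give gradient complexity bounds for augmented Lagrangian methods that use one multiplier per shared constraint. For player-specific estimates, the results in [3, 7, 8, 11] describe accumulation points under constraint qualifications and allow the penalty parameter to diverge. They do not bound the number of iterations.

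The closest work concerns primal-dual dynamics without multiplier consensus. Yin, Hong, and Elia [15] prove convergence for strongly monotone games with linear equality constraints, where the differences between the multipliers stay constant. Yin [14] treats linear inequalities for strongly monotone quadratic games in continuous time. He observes that the differences are nonincreasing, and proves convergence under an additional condition on their limit. We use his decomposition of the multipliers. For fixed differences, it leads to the price-directed VIs of Nabetani, Tseng, and Fukushima [10]. To our knowledge, no complexity bound has been published for unequal multipliers of shared inequality constraints.

Let $D$ denote the total initial disagreement. For compact $X$, separable $g$ with a Slater point, and a fixed penalty parameter, we obtain the following results:

- For monotone games, $O(\varepsilon^{-2}+D\varepsilon^{-3})$ outer iterations suffice, whichever solutions of the subproblems are selected.
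- For strongly monotone games, $O(\varepsilon^{-2}+D\varepsilon^{-5/2})$ outer iterations suffice. Neither bound involves a Lipschitz constant of $F$.
- For $0<D\le1$ and small $\varepsilon$, both bounds are attained up to constant factors by games with linear constraints and uniquely solvable subproblems. The game depends on $\varepsilon$, but its dimensions and the constants in the upper bounds stay bounded. In the monotone case, $F$ is affine.

As a by-product, the residual tends to zero along the whole sequence.

Section 2 contains the assumptions. Section 3 states the method and proves the upper bounds, and Section 4 constructs the worst cases. Section 5 lists some limitations and open questions.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\nabla g$ for the transposed Jacobian, and $a_+:=\max\{0,a\}$. Inequalities, maxima, and minima of vectors are taken componentwise.

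## 2 Preliminaries

Let $B(x)\in\mathbb R^{n\times mN}$ be the block diagonal matrix with blocks $\nabla_{x^\nu}g(x)$. For $\lambda=(\lambda^1,\dots,\lambda^N)\in\mathbb R_+^{mN}$, put

$$L(x,\lambda):=F(x)+B(x)\lambda,\qquad V(x,\lambda):=\max_\nu\big\|\min\{-g(x),\lambda^\nu\}\big\|_\infty .$$

**Definition 2.1** *A pair $(x,\lambda)\in X\times\mathbb R^{mN}_+$ is an* $\varepsilon$-KKT point *of (1) if $V(x,\lambda)\le\varepsilon$ and $L(x,\lambda)^T(x'-x)\ge-\varepsilon$ for all $x'\in X$. For $\varepsilon=0$, it is a* KKT point.

If each $\theta_\nu$ is convex in $x^\nu$, the $x$-part of a KKT point is an equilibrium of (1), cf. [7, Thm. 2.5].

Following [14], we split $\lambda$ into a *common part* $p\in\mathbb R^m_+$ and *offsets* $d\in\mathbb R_+^{mN}$:

$$p:=\min_\nu\lambda^\nu,\qquad d^\nu:=\lambda^\nu-p .$$

With $G_d(x):=F(x)+B(x)d$, we have

$$L(x,\lambda)=G_d(x)+\nabla g(x)p. \tag{2}$$

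Let $p^0,d^0$ belong to the starting vector $\lambda^0$, and call $D:=\|d^0\|_1$ the *initial disagreement*.

**Assumption 2.2**

*(a) $X$ is convex and compact, $F$ is continuous, and each $g_i$ is convex and continuously differentiable.*

*(b) There are $\hat x\in X$ and $\sigma>0$ with $g_i(\hat x)\le-\sigma$ for all $i$.*

*(c) There is $\mu\ge0$ such that, for all $0\le d\le d^0$ and $x,x'\in X$,*
$$\big(G_d(x)-G_d(x')\big)^T(x-x')\ge\mu\|x-x'\|^2 .$$

Condition (c) concerns fixed offsets only. It does not make the subproblems monotone.

**Proposition 2.3** *Let Assumption 2.2 (a) hold, and let $F$ be monotone on $X$ with modulus $\mu_0\ge0$.*

*(a) If $g$ is separable, i.e. $g(x)=\sum_\nu g^\nu(x^\nu)$, then Assumption 2.2 (c) holds with $\mu=\mu_0$ for every $\lambda^0$.*

*(b) If all $\nabla g_i$ are $c$-Lipschitz on $X$ and $cD\le\mu_0$, then it holds with $\mu=\mu_0-cD$.*

**Proof:** In case (a), $B(x)d$ is the gradient of the convex function $\sum_{\nu,i}d_i^\nu g_i^\nu(x^\nu)$. In case (b), the mapping $B(\cdot)d$ is $c\|d\|_1$-Lipschitz. □

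We fix positive numbers $\beta,\delta$ with $\|\nabla g_i(x)\|\le\beta$ on $X$ and $\operatorname{diam}X\le\delta$. Then $\|B(x)d\|\le\beta\|d\|_1$ for all $x\in X$ and $d\in\mathbb R^{mN}$. The effect of a change in the offsets will be measured by

$$\omega(a):=\max_{0\le r\le\delta}\big(\beta ar-\mu r^2\big),\qquad a\ge0 .$$

This function is convex and nondecreasing, with $\omega(0)=0$ and

$$\omega(a)\le\min\Big\{\beta\delta a,\ \frac{\beta^2a^2}{4\mu}\Big\}. \tag{3}$$

Here and below, an entry with $\mu$ in the denominator is omitted if $\mu=0$.

## 3 Algorithm and Convergence

We state the method in Section 3.1, derive the central estimate in Section 3.2, and obtain the complexity bounds in Section 3.3. Assumption 2.2 is in force throughout, except in Example 3.9.

### 3.1 Statement of Algorithm

**Algorithm 3.1** (Multiplier-Penalty Method with Individual Multipliers)

(S.0) Choose $\lambda^0\in\mathbb R_+^{mN}$, $\rho>0$, $\eta^{\max}\ge0$, and set $k:=1$.

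(S.1) Define $\Lambda_k^\nu(x):=(\lambda^{k-1,\nu}+\rho g(x))_+$ for all $\nu$, and $F_k(x):=L(x,\Lambda_k(x))$. Choose $\eta_k\in[0,\eta^{\max}]$ and find $x^k\in X$ with
$$F_k(x^k)^T(x'-x^k)\ge-\eta_k\quad\forall x'\in X .$$

(S.2) Set $\lambda^k:=\Lambda_k(x^k)$, $k\leftarrow k+1$, and go to (S.1).

This is the iteration of [7, Alg. 3.1] for problem (1), with a constant penalty parameter and with inexactness measured by the gap. We omit the multiplier safeguard, since Lemmas 3.2 and 3.3 show that a sufficiently large one is never active.

Each subproblem has an exact solution because $F_k$ is continuous and $X$ is convex and compact [4, Cor. 2.2.5]. If there are several, any of them may be taken. Every KKT point, variational or not, is a fixed point of the iteration.

Let $p^k,d^k$ be the common part and the offsets of $\lambda^k$. By (2),

$$\big(G_{d^k}(x^k)+\nabla g(x^k)p^k\big)^T(x'-x^k)\ge-\eta_k\quad\forall x'\in X. \tag{4}$$

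Stationarity is thus controlled by $\eta_k$, and only $V_k:=V(x^k,\lambda^k)$ has to be estimated. We put

$$K(\varepsilon):=\inf\{k\ge1\mid V_k\le\varepsilon\},\qquad v^k:=p^k-p^{k-1},\qquad r_k:=\|v^k\|+\|d^{k-1}-d^k\|_1 .$$

The first lemma is the discrete form of Yin's observation [14].

**Lemma 3.2** *For all $k\ge1$, we have $p^k=(p^{k-1}+\rho g(x^k))_+$, $\ 0\le d^k\le d^{k-1}$, and $\rho V_k\le r_k$.*

**Proof:** For each $i$, all players apply the same function $a\mapsto(a+\rho g_i(x^k))_+$ to their $i$th multiplier. This function is nondecreasing and $1$-Lipschitz, which gives the first two statements.

If $\lambda_i^{k,\nu}=0$, then $g_i(x^k)\le0$ and $\min\{-g_i(x^k),\lambda_i^{k,\nu}\}=0$. Otherwise, the absolute value of this minimum is at most $|g_i(x^k)|=|\lambda_i^{k,\nu}-\lambda_i^{k-1,\nu}|/\rho\le r_k/\rho$. □

We now fix a number $R>0$ with

$$R\ge\max\Big\{\|p^0\|,\ \frac{(\|F(\hat x)\|+\beta D)\delta+\eta^{\max}}{\sigma}\Big\}.$$

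**Lemma 3.3** *For all $k\ge 0$, we have $\|p^k\|\le R$.*

**Proof:** Let $k\ge1$. Convexity of $g$, inequality (4) with $x'=\hat x$, and monotonicity of $G_{d^k}$ give

$$(p^k)^T\big(g(x^k)-g(\hat x)\big)\le G_{d^k}(x^k)^T(\hat x-x^k)+\eta_k\le G_{d^k}(\hat x)^T(\hat x-x^k)+\eta_k\le\sigma R .$$

By Lemma 3.2, $\rho(p^k)^Tg(x^k)=(p^k)^T(p^k-p^{k-1})$. If $\|p^k\|>\|p^{k-1}\|$, this number is positive, and hence $\sigma\|p^k\|\le-(p^k)^Tg(\hat x)\le\sigma R$. The claim follows by induction. □

### 3.2 Comparison with Shifted Iterates

The usual analysis compares the iterates with a fixed solution. Here, the solution being approached moves with the offsets. We therefore compare the sequence with its own shifts. The shift by one step is the classical way to show that proximal residuals decrease. We shall use all shifts up to a length of order $1/\varepsilon$.

**Lemma 3.4** *For all $j,k\ge1$,*

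$$\|p^j-p^k\|^2+\|v^j-v^k\|^2\le\|p^{j-1}-p^{k-1}\|^2+2\rho\big[\omega(\|d^j-d^k\|_1)+\eta_j+\eta_k\big].$$

**Proof:** By Assumption 2.2 (c),

$$\big(G_{d^j}(x^j)-G_{d^k}(x^k)\big)^T(x^j-x^k)\ge\mu\|x^j-x^k\|^2-\beta\|d^j-d^k\|_1\|x^j-x^k\|\ge-\omega(\|d^j-d^k\|_1).$$

Convexity of $g$ and $p^j,p^k\ge0$ imply

$$\big(\nabla g(x^j)p^j-\nabla g(x^k)p^k\big)^T(x^j-x^k)\ge(p^j-p^k)^T\big(g(x^j)-g(x^k)\big).$$

Add (4) for the index $j$ with $x'=x^k$ to (4) for the index $k$ with $x'=x^j$. Together with the two estimates above, this gives

$$(p^j-p^k)^T\big(g(x^j)-g(x^k)\big)\le\omega(\|d^j-d^k\|_1)+\eta_j+\eta_k. \tag{5}$$

Since $p^k$ is the projection of $p^{k-1}+\rho g(x^k)$ onto $\mathbb R^m_+$, we have $(\rho g(x^k)-v^k)^T(p^j-p^k)\le0$. The same holds with $j$ and $k$ interchanged. Thus $(p^j-p^k)^T(v^j-v^k)$ is at most $\rho$ times the left-hand side of (5). Finally,

$$2(p^j-p^k)^T(v^j-v^k)=\|p^j-p^k\|^2+\|v^j-v^k\|^2-\|p^{j-1}-p^{k-1}\|^2 ,$$

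and the assertion follows. □

**Proposition 3.5** *Let $k_0\ge0$ and $T\ge1$ be integers, and let $k_1:=k_0+T^2+T$. Put $\Delta:=\|d^{k_0}-d^{k_1}\|_1$ and $\bar\eta:=\max_{k_0<k\le k_1}\eta_k$. Then*

$$\frac1{T^2}\sum_{k=k_0+1}^{k_0+T^2}r_k\ \le\ \frac{4R}{T}+\sqrt{\frac{2\rho\,\omega(\Delta)}{T}}+2\sqrt{\rho\bar\eta}+\frac{\Delta}{T^2}. \tag{6}$$

**Proof:** All sums over $k$ have the range shown in (6). Fix $h\in\{1,\dots,T\}$, and put $a_k:=\|d^k-d^{k+h}\|_1$. Since the offsets are nonincreasing, $a_k$ is the sum of $h$ consecutive one-step decrements, and each decrement occurs in at most $h$ of the $a_k$. Hence $a_k\le\Delta$ and $\sum_ka_k\le T\Delta$. Convexity of $\omega$ and $\omega(0)=0$ yield $\sum_k\omega(a_k)\le T\omega(\Delta)$.

Now sum Lemma 3.4 over $k$ with $j=k+h$. The terms $\|p^{k+h}-p^k\|^2$ telescope, so Lemma 3.3 gives

$$\sum_k\|v^{k+h}-v^k\|^2\le4R^2+2\rho T\omega(\Delta)+4\rho T^2\bar\eta .$$

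By the Cauchy–Schwarz inequality,

$$\frac1{T^2}\sum_k\|v^{k+h}-v^k\|\le\frac{2R}T+\sqrt{\frac{2\rho\,\omega(\Delta)}{T}}+2\sqrt{\rho\bar\eta}. \tag{7}$$

On the other hand, we have the identity

$$v^k=\frac{p^{k+T}-p^k}{T}-\frac1T\sum_{h=1}^T(v^{k+h}-v^k),$$

whose first term has norm at most $2R/T$. Averaging over $k$ and using (7) bounds the mean of $\|v^k\|$ by the first three terms in (6). The mean of $\|d^{k-1}-d^k\|_1$ is at most $\Delta/T^2$. □

### 3.3 Complexity Bounds

It remains to find a block of iterations in which the offsets move little. Splitting the time axis according to a variation budget is familiar from nonstationary optimization [1].

**Theorem 3.6** *Let Assumption 2.2 hold, let $0<\varepsilon\le R/\rho$, and suppose that $\eta_k\le\rho\varepsilon^2/64$ for all $k$. Then every sequence generated by Algorithm 3.1 satisfies*

$$K(\varepsilon)\le306\Big(\frac R{\rho\varepsilon}\Big)^2\left(1+\frac DR+D\min\Big\{\frac{2\beta\delta}{R\varepsilon},\ \frac{\beta}{\sqrt{2\mu R\varepsilon}}\Big\}\right). \tag{8}$$

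*In particular, $K(\varepsilon)=O(\varepsilon^{-2}+D\varepsilon^{-3})$, and $K(\varepsilon)=O(\varepsilon^{-2}+D\varepsilon^{-5/2})$ if $\mu>0$.*

**Proof:** Put

$$T:=\Big\lceil\frac{16R}{\rho\varepsilon}\Big\rceil,\qquad\Delta_\varepsilon:=\min\Big\{R,\ \max\Big\{\frac{R\varepsilon}{2\beta\delta},\frac{\sqrt{2\mu R\varepsilon}}\beta\Big\}\Big\}.$$

Then $\omega(\Delta_\varepsilon)\le R\varepsilon/2$ by (3).

Divide the iterations into consecutive blocks of length $T^2+T$. The total decrease of $\|d^k\|_1$ is at most $D$. Hence one of the first $\lfloor D/\Delta_\varepsilon\rfloor+1$ blocks has $\Delta\le\Delta_\varepsilon$. For this block, the inequality $1/T\le\rho\varepsilon/(16R)$ and the bound on $\eta_k$ show that each of the four terms on the right of (6) is at most $\rho\varepsilon/4$. So the block contains an index $k$ with $r_k\le\rho\varepsilon$, and $V_k\le\varepsilon$ by Lemma 3.2.

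Since $R/(\rho\varepsilon)\ge1$, we have $T\le17R/(\rho\varepsilon)$ and $T^2+T\le306(R/(\rho\varepsilon))^2$. Multiplication by $1+D/\Delta_\varepsilon$ gives (8). □

If also $\eta_k\le\varepsilon$, the iterate with index $K(\varepsilon)$ is an $\varepsilon$-KKT point. Proposition 3.5 also settles the asymptotic behaviour.

**Corollary 3.7** *Let Assumption 2.2 hold and $\eta_k\to0$. Then $V_k\to0$, and every accumulation point of the bounded sequence $\{(x^k,\lambda^k)\}$ is a KKT point. If $\mu>0$, the whole sequence $\{x^k\}$ converges.*

**Proof:** The offsets converge to some $d^*$. Lemma 3.4 with $j=k+1$ therefore gives $\|v^{k+1}\|^2\le\|v^k\|^2+o(1)$.

Fix $T$ and let $k_0\to\infty$. By (6), one of the $T^2$ indices following $k_0$ satisfies $\|v^k\|\le4R/T+o(1)$. Consequently, $\|v^{k_0+T^2}\|\le4R/T+o(1)$. As $T$ is arbitrary, $v^k\to0$, and thus $V_k\to0$. Taking limits in (4) shows that every accumulation point $(x^*,\lambda^*)$ is a KKT point.

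Its common part satisfies $(p^*)^Tg(x^*)=0$. For every $x'\in X$ with $g(x')\le0$, convexity then gives

$$G_{d^*}(x^*)^T(x'-x^*)\ge-(p^*)^T\big(g(x')-g(x^*)\big)\ge0 .$$

If $\mu>0$, this VI has at most one feasible solution, so $\{x^k\}$ has only one accumulation point. □

**Remark 3.8** The bound (8) can also be achieved with monotone subproblems. Replace $F_k$ in (S.1) by the monotone mapping

$$G_{d^{k-1}}(x)+\nabla g(x)\big(p^{k-1}+\rho g(x)\big)_+ ,$$

solve this VI exactly, and keep (S.2). Then (4) holds with $\eta_k=0$ and $d^{k-1}$ in place of $d^k$. Lemma 3.2 is unchanged, and the proofs of Lemma 3.3 to Theorem 3.6 remain valid with this shift of the index. The iterate found there has $r_k\le\rho\varepsilon$. Hence it satisfies $V_k\le\varepsilon$ and $L(x^k,\lambda^k)^T(x'-x^k)\ge-\beta\delta\rho\varepsilon$ for all $x'\in X$.

Assumption 2.2 (c) cannot be replaced by strong monotonicity of $F$.

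**Example 3.9** Let $N=n=2$, $m=1$, $\rho=1$, $X=[-3,3]^2$, and

$$F(x):=\begin{pmatrix}6&2\\2&3/4\end{pmatrix}x+\begin{pmatrix}2\\-1/2\end{pmatrix},\qquad g(x):=\tfrac12(x_1+x_2)^2-x_1-\tfrac12 .$$

Then $F$ is the gradient of a strongly convex function, and $g(0)<0$. For $\bar x:=(-1,2)^T$, we have $g(\pm\bar x)=\pm1$ and

$$F(\bar x)=\begin{pmatrix}0\\-1\end{pmatrix},\quad\nabla g(\bar x)=\begin{pmatrix}0\\1\end{pmatrix},\quad F(-\bar x)=\begin{pmatrix}4\\0\end{pmatrix},\quad\nabla g(-\bar x)=\begin{pmatrix}-2\\-1\end{pmatrix}.$$

Start with $\lambda^0=(2,0)$. Then $x^1=\bar x$ solves the first subproblem and gives $\lambda^1=(3,1)$. Next, $x^2=-\bar x$ solves the second one and gives $\lambda^2=\lambda^0$. With this selection of solutions, the method cycles, and $V_k=1$ for all $k$. ◇

## 4 Lower Bounds

We show that both exponents in Theorem 3.6 are sharp. As in the worst case of the proximal point method [5], the common part of the multipliers rotates slowly in a plane. Left alone, this rotation dies out after about $\varepsilon^{-2}$ steps. In our games, the decreasing offsets keep it going.

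### 4.1 General Setting

We take $\eta^{\max}=0$ and $\rho=1$. Other values of $\rho$ are covered by passing to $\rho F$ and $\rho\lambda^0$, which leaves the points $x^k$ unchanged.

Each real variable is controlled by a separate player. Every continuous monotone $F$ then comes from a game with convex player problems, namely $\theta_\nu(x):=\int_0^{x^\nu}F_\nu(a,x^{-\nu})\,da$. The constraints will be affine, so Proposition 2.3 (a) applies.

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Let $\mathbf 1:=(1,1,1)^T$, and let $E\in\mathbb R^{3\times2}$ satisfy $E^TE=I$ and $E^T\mathbf 1=0$. Then

$$|z|/\sqrt6\ \le\ \max_j(Ez)_j\ \le\ \|Ez\|_\infty\le|z|\qquad\forall z\in\mathbb C. \tag{9}$$

For the first inequality, let $a$ be the maximum. The components of $Ez$ sum to zero, so they lie in $[-2a,a]$, and $0\le\sum_j(a-(Ez)_j)((Ez)_j+2a)=6a^2-|z|^2$.

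In both games, the iterates will violate a constraint by more than $\varepsilon$. Hence no other choice of multipliers makes them $\varepsilon$-KKT points.

### 4.2 The Monotone Case

**Theorem 4.1** *Let $0<D\le1$ and $0<\varepsilon\le\sqrt D/14$. There are a GNEP with $N=n=7$, $m=6$, a box $X$, affine $g$, and affine monotone $F$, and a starting vector with disagreement $D$, such that the following holds. For*

$$1\le k\le\frac{D}{1536\,\varepsilon^3},$$

*the $k$th subproblem has exactly one solution, and $\max_jg_j(x^k)>\varepsilon$. Assumption 2.2 holds with $\sigma=1$, and $\beta,\delta,R$ can be taken as absolute constants.*

**Proof:** Let $t:=2\varepsilon$, so that $t^2\le D/48$ and $k\le D/(192t^3)$. Define

$$\xi:=\frac{1+\mathrm it}{1-\mathrm it},\qquad\zeta:=1-\xi^{-1}=\frac{2\mathrm it}{1+\mathrm it},\qquad\alpha:=\frac{2t(1-t^2)}{1+t^2},\qquad\kappa:=\frac{4t^3}{1+t^2}.$$

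Then $|\xi|=1$, and $\chi:=\zeta-\mathrm i\alpha=2t^2(1+\mathrm it)/(1+t^2)$ satisfies

$$\zeta\chi=\mathrm i\kappa,\qquad|\chi|\le2t^2. \tag{10}$$

The variables are $x=(y,z,w,s)\in\mathbb C^3\times\mathbb R$, with $X:=[-2,2]^6\times[0,1]$. In particular, $|y|,|z|\le3$ on $X$. Put

$$F(x):=\big(z-\mathrm i\alpha y+y-w,\ \ -y,\ \ w-y,\ \ 16\big)$$

and $g:=(g^A,g^B)$, where

$$g^A(x):=Ez-s\mathbf 1,\qquad g^B(x):=E(y-w-\mathrm i\kappa w)-(3\kappa+s)\mathbf 1 .$$

The quadratic form of the linear part of $F$ is $|y-w|^2$, so $F$ is monotone. The point $\hat x:=(0,0,0,1)$ satisfies $g_j(\hat x)\le-1$ for all $j$, and $\|F(\hat x)\|=16$. By (9),

$$-(6\kappa+s)\mathbf 1\le g^B(x)\le0\qquad\text{for all }x\in X\text{ with }w=y. \tag{11}$$

Define

$$\pi^k:=5\cdot\mathbf 1+E\xi^k,\qquad q^k:=\big(D/6-3\kappa k\big)\mathbf 1-E(\chi\xi^k).$$

Let $\lambda^k$ denote the following vector. All players have the multiplier $\pi^k$ for $g^A$. For $g^B$, the two players controlling $y$ have the multiplier $q^k$, and the others have zero. Then $\lambda^0\ge0$, its disagreement is $2\cdot\mathbf 1^Tq^0=D$, and the statement about the constants follows.

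We show by induction that the method generates $x^k=(\xi^k,\zeta\xi^k,\xi^k,0)$ and $\lambda^k$. Let $x$ be any solution of the subproblem defined by $\lambda^{k-1}$.

First, the $w$-component of $F_k$ is the $w$-gradient of the convex function $\frac12|w-y|^2+\frac12\|g^B(x)_+\|^2$. So $w$ minimizes this function over $[-2,2]^2$, the other variables being fixed. By (11), the function vanishes at $w=y$, and it is positive elsewhere. Hence $w=y$.

Second, $\pi^{k-1}+g^A\ge0$ on $X$. By (11), the $s$-component of $F_k(x)$ therefore equals $16-(15-3s)>0$. Hence $s=0$.

Third, (10), (11), and $\kappa\le4t^3$ show that every component of $q^{k-1}+g^B(x)$ is at least

$$D/6-3\kappa(k+1)-2t^2\ \ge\ D/6-24t^3k-2t^2\ \ge\ 0 .$$

Thus $(y,z)$ solves the VI on $[-2,2]^4$ with the affine mapping

$$(y,z)\mapsto\big(z-\mathrm i(\alpha+\kappa)y-\chi\xi^{k-1},\ \ z-y+\xi^{k-1}\big).$$

By (10) and $\xi^{-1}=1-\zeta$, this mapping vanishes at the interior point $(\xi^k,\zeta\xi^k)$. The quadratic form of its linear part is $|z|^2$, so every solution has $z=\zeta\xi^k$. Since this value is interior, the second component of the mapping vanishes, which gives $y=\xi^k$.

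Hence $x=x^k$ is the only solution. The same identities give $\pi^{k-1}+g^A(x^k)=\pi^k$ and $q^{k-1}+g^B(x^k)=q^k$. The zero multipliers remain zero by (11), and the induction is complete. Finally, (9) yields $\max_jg_j^A(x^k)\ge|\zeta|/\sqrt6>t/2=\varepsilon$. □

### 4.3 The Strongly Monotone Case

Here we prescribe the iterates first and construct $F$ afterwards, as is done in performance estimation [13]. We need Kirszbraun's theorem [9]: a Lipschitz mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

**Lemma 4.2** *Let finitely many distinct points $u^k\in\mathbb R^n$ and vectors $f^k\in\mathbb R^n$ satisfy*

$$(f^j-f^k)^T(u^j-u^k)\ge\|u^j-u^k\|^2\quad\forall j,k. \tag{12}$$

*Then there is a Lipschitz mapping $\Phi:\mathbb R^n\to\mathbb R^n$, strongly monotone with modulus $3/4$, such that $\Phi(u^k)=f^k$ for all $k$.*

**Proof:** Choose $C$ with $\|f^j-f^k\|\le C\|u^j-u^k\|$ for all $j,k$, and let $b:=2C^2+1$. By (12), the mapping $u^k\mapsto bu^k-f^k$ has the squared Lipschitz constant $b^2-2b+C^2\le(b-3/4)^2$. Extend it to a $(b-3/4)$-Lipschitz mapping $\Psi$, and put $\Phi(u):=bu-\Psi(u)$. □

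**Theorem 4.3** *Let $0<D\le1$ and $0<\varepsilon\le10^{-6}D^2$. There are a GNEP with $N=n=5$, $m=4$, a box $X$, affine $g$, and Lipschitz continuous $F$, and a starting vector with disagreement $D$, such that the following holds. For*

$$1\le k\le10^{-6}D\,\varepsilon^{-5/2},$$

*the $k$th subproblem is strongly monotone, and $\max_jg_j(x^k)>\varepsilon$. Assumption 2.2 holds with $\sigma=1$ and $\mu=3/4$, and $\beta,\delta,R$ can be taken as absolute constants.*

**Proof:** Put $t:=16\varepsilon$, $\ell:=\lfloor t^{-2}\rfloor$, and $J:=\lfloor D/(189\sqrt t)\rfloor\ge1$. Then

$$J\ell\ge\frac{D}{1512\sqrt\varepsilon}\cdot\frac1{512\,\varepsilon^2}\ge10^{-6}D\varepsilon^{-5/2}.$$

Divide $\{1,\dots,J\ell\}$ into the blocks $I_a:=\{a\ell+1,\dots,(a+1)\ell\}$, $a=0,\dots,J-1$.

*Step 1: The rotation.* Let $M:=t/(t+\mathrm i)$, so that $1\le|1+M|^2\le1+3t^2$. Start with $P_0:=0\in\mathbb C$. Given $P_{a\ell}$ with $|P_{a\ell}|\le2$, choose a centre $c_a\in\mathbb C$ with $|c_a|\le1$ and $|P_{a\ell}-c_a|=1$. For $k\in I_a$, define

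$$P_k:=c_a+\frac{P_{k-1}-c_a}{1+M},\qquad z^k:=P_k-P_{k-1}=-M(P_k-c_a).$$

Then $\exp(-3/2)\le|P_k-c_a|\le1$. In particular, $|P_k|\le2$, so the construction can be continued. Moreover,

$$t/5<|z^k|\le t,\qquad-P_k=(1+\mathrm i/t)z^k-c_a\qquad(k\in I_a). \tag{13}$$

*Step 2: The offset.* Define

$$\gamma_k:=9\sqrt t\,\big(\tfrac{10}{11}\big)^{\operatorname{dist}(k-1,\,\ell\mathbb Z)},\qquad q_0:=D,\qquad q_k:=q_{k-1}-\gamma_k .$$

The sum of the $\gamma_k$ over one block is at most $21\cdot9\sqrt t$, so $q_k\ge0$ for $k\le J\ell$. Also, $|\gamma_k-\gamma_{k-1}|\le\gamma_k/10$, and $\gamma_k=9\sqrt t$ at the first index of each block. Hence

$$|\gamma_j-\gamma_k|\le\frac{|q_j-q_k|}{10}\ \ \text{for all }j,k,\qquad|q_j-q_k|\ge9\sqrt t\ \ \text{for }j,k\text{ in different blocks}. \tag{14}$$

*Step 3: The game.* In $\mathbb C\times\mathbb R^2$, consider the distinct points and the vectors

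$$u^k:=\big(z^k,\ -q_k/10,\ q_k/10-\gamma_k\big)\in[-1,1]^4,\qquad f^k:=(-P_k,\ -q_k,\ 0).$$

Let $j\in I_a$ and $k\in I_{a'}$. From (13) and (14), we get

$$\begin{aligned}(f^j-f^k)^T(u^j-u^k)&\ge|z^j-z^k|^2+(q_j-q_k)^2/10-2t|c_a-c_{a'}|,\\ \|u^j-u^k\|^2&\le|z^j-z^k|^2+(q_j-q_k)^2/20 .\end{aligned}$$

This proves (12) if $a=a'$. It also does so if $a\ne a'$, since then $(q_j-q_k)^2/20\ge81t/20>4t$.

Let $\Phi$ be given by Lemma 4.2. With $x=(u,s)=(z,y,w,s)$ and $X:=[-1,1]^4\times[0,2]$, define

$$F(x):=(\Phi(u),\ s+9),\qquad g^A(x):=Ez-s\mathbf 1,\qquad g^B(x):=y+w-s .$$

Then $F$ has modulus $3/4$. The point $\hat x:=(u^1,2)$ satisfies $g_j(\hat x)\le-1$ for all $j$, and $\|F(\hat x)\|\le12$.

*Step 4: The iterates.* Let $\lambda^k$ assign the multiplier $\pi^k:=3\cdot\mathbf 1+EP_k\ge0$ for $g^A$ to all players. For $g^B$, let it assign $q_k$ to the player controlling $y$ and zero to the others. The disagreement of $\lambda^0$ is $D$, and the statement about the constants follows.

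For $x^k:=(u^k,0)$, we have $g^A(x^k)=\pi^k-\pi^{k-1}$ and $g^B(x^k)=-\gamma_k$. Hence $\Lambda_k(x^k)=\lambda^k$, and

$$F_k(x^k)=\big(-P_k+E^T\pi^k,\ -q_k+q_k,\ 0,\ 9-\mathbf 1^T\pi^k\big)=0 .$$

To see that there is no other solution, write

$$F_k(x)=F(x)+\nabla g(x)\big(p^{k-1}+g(x)\big)_++\varphi(g^B(x))\,e_y ,$$

where $e_y$ is the unit vector of the variable $y$, and $\varphi(r):=(q_{k-1}+r)_+-r_+$. The second term is the gradient of a convex function. The function $\varphi$ is nondecreasing and $1$-Lipschitz. For two points with difference $\tilde x=(\tilde z,\tilde y,\tilde w,\tilde s)$, the third term therefore contributes

$$\vartheta(\tilde y+\tilde w-\tilde s)\tilde y\ \ge\ -\tfrac14(\tilde w-\tilde s)^2\ \ge\ -\tfrac12\|\tilde x\|^2$$

to the monotonicity product, with some $\vartheta\in[0,1]$. So $F_k$ is strongly monotone with modulus $1/4$, and the method generates $(x^k,\lambda^k)$. By (9) and (13), $\max_jg^A_j(x^k)>t/(5\sqrt6)>\varepsilon$. □

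In this game, the slowdown occurs although the subproblems are strongly monotone. It is caused by the motion of the offsets.

The construction also covers equal multipliers. Keep only the first block, set $q_k=\gamma_k=0$, and take $\Phi(z,y,w):=((1+\mathrm i/t)z-c_0,\,y,\,w)$. This gives $K(\varepsilon)>\varepsilon^{-2}/512$ for $D=0$ and $\varepsilon\le10^{-6}$. Together with Theorems 3.6, 4.1, and 4.3, we obtain the following exact worst-case orders of $K(\varepsilon)$ under Assumption 2.2:

| | $D=0$ | fixed $D\in(0,1]$ |
|---|---|---|
| monotone | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| strongly monotone | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |

## 5 Final Remarks

Under Assumption 2.2, disagreement between the players' multipliers does not destroy the convergence of the multiplier-penalty method with a fixed penalty parameter. In the worst case, it costs a factor $\varepsilon^{-1}$ for monotone games and a factor $\varepsilon^{-1/2}$ for strongly monotone ones.

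These results count outer iterations and do not include the work spent on the subproblems. The lower bounds concern Algorithm 3.1 and not the difficulty of the GNEP itself. Moreover, the Lipschitz constant of $F$ in Theorem 4.3 grows as $\varepsilon$ decreases.

Two questions remain: a) What is the exact order for strongly monotone games with a bounded condition number? b) Do the multipliers themselves converge under Assumption 2.2, as they do when $D=0$ and the subproblems are solved exactly?
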